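# Infinite Flow Without Independence in Time: An Ergodicity Theorem and a Sharp Link Failure Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study products of random $m\times m$ stochastic matrices whose diagonal entries are bounded away from zero. We show that independence in time, on which the Infinite Flow Theorem of Touri and Nedić rests, can be traded for independence across links. Suppose that the links are mutually independent, that each has a trivial tail $\sigma$-field, and that the flows are *reciprocal in probability*, as happens when opposite links have the same law. Then infinite flow is necessary and sufficient for almost sure ergodicity. No stationarity or mixing rate is required. We next allow link failures that are arbitrarily correlated in space and time, acting on an independent model that is balanced in expectation and has infinite flow. If each link fails with probability at most $q$ given the underlying model, then ergodicity has probability at least $1-(m-1)q$. When the resulting chain has a trivial tail, it is almost surely ergodic for $q<1/(m-1)$. For $m\ge3$, this can fail at $q=1/(m-1)$. Finally, for uniformly connected independent models that are doubly stochastic in expectation, and exogenous failures with a trivial tail, we determine the worst-case upper convergence rate. It is $e^{-\Theta(m^2q)}$, up to factors polynomial in $m$, in the connectivity period and in $1-(m-1)q$.

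**Index Terms.** Ergodicity, infinite flow, product of random stochastic matrices, reciprocity, correlated link failures, gossip algorithm.

## I. INTRODUCTION

A group of averaging agents can forget all of its initial disagreements only if the total weight exchanged across every cut is infinite. Touri and Nedić [1], [2] proved that this *infinite flow property* is also sufficient for ergodicity when the matrices are independent, have a positive common steady state in expectation, and satisfy a feedback condition. They later replaced the steady state by balance in expectation [3]. Their applications to failing links and random graphs assume that each link is resampled independently at every step. This assumption excludes outages that persist, and long one-way outages are exactly what produces the classical examples of disagreement in connected networks [14].

Existing work restricts such outages in various ways. Deterministic results require reciprocity at each instant [5], over intervals of bounded total weight [6], or up to an additive constant [7], or else they bound the growth of the outage lengths [13]. Probabilistic results assume stationarity [8], a finite Markov chain [9], independence or $*$-mixing in time [10], [12], or balance conditionally on the past [11]. (The *arc-independence* of [10] is a form of independence in time.) These conditions are not designed for two opposite links that switch on and off independently with holding times of infinite mean, although such links are perfectly symmetric in law.

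In this paper we ask what remains of the Infinite Flow Theorem without independence in time. We assume throughout that the diagonal entries are bounded away from zero, which is stronger than the weak feedback property of [1]. We obtain three results.

1. **Independence across links can replace independence in time** (Theorem 3). We consider models built from independent variables attached to the times and independent variables attached to the links. If such a model is reciprocal in probability and has a trivial tail, then it is ergodic exactly when it has infinite flow. Moreover, its products converge, and the clusters are the components of the infinite flow graph.
2. **With no independence among the failures, there is a sharp threshold** (Theorems 4 and 5). An independent model that is balanced in expectation and has infinite flow remains ergodic with positive probability under all failures of conditional probability $q<1/(m-1)$. It remains so almost surely if the resulting chain has a trivial tail. For $m\ge3$, both statements fail at $q=1/(m-1)$, even on a static path.
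3. **Convergence can slow down well before it fails** (Theorems 6 and 7). For the doubly stochastic class of Section VIII, the worst-case upper convergence rate is governed by $m^2q$. It ceases to be polynomial in $m$ when $q$ exceeds the order $m^{-2}\log m$.

Several of our tools have precedents. Growing a set of influenced agents is a standard device [14], [10], and revealing random links one at a time is familiar from percolation [15]. Section VIII uses the voter model [16], which was applied to time-varying averaging in [17]. Our counterexamples use long one-way pulls, as in [14]. The main new step is a pathwise lower bound in terms of spanning trees spread over time. Each tree uses any link at most once, and the links that can dilute its effect do not belong to it. This is why the temporal law of a link plays almost no role.

Section II formulates the problem, and Section III gives the pathwise bound. Section IV introduces the class of models. Sections V and VI prove the ergodicity theorem. Section VII treats bursty links and correlated failures, and Section VIII treats convergence rates.

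**Notation and Basic Terminology.** We let $[m]=\{1,\dots,m\}$ with $m\ge2$, and call $S\subset[m]$ *nontrivial* if $S\neq\emptyset,[m]$. The indicator vector of $S$ is $1_S$, and $\mathbf 1=1_{[m]}$. Vector inequalities are entrywise, $x\wedge y=\min\{x,y\}$, and $\|\cdot\|$ is the maximum absolute row sum. We write $d(x)=\max_ix_i-\min_ix_i$ and, for a stochastic matrix $P$,
$$\tau(P)=\sup\{d(Px):d(x)\le1\}.$$
This coefficient is submultiplicative, and $\tau(P)\le1-\min_iP_{ij}$ for every $j$. Intervals of time consist of nonnegative integers.

## II. PROBLEM FORMULATION AND TERMINOLOGY

For a chain $\{A(k)\}$ of stochastic matrices, let $\Phi^A(t,s)=A(t-1)\cdots A(s)$. We omit the superscript when the chain is clear. The chain is *ergodic* if, for every $s$, the product $\Phi(t,s)$ converges to a matrix with identical rows. Along the dynamics $x(k+1)=A(k)x(k)$, the largest entry does not increase and the smallest does not decrease. Hence ergodicity is equivalent to $\tau(\Phi(t,s))\to0$ for every $s$. The chain has *strong feedback* with constant $\gamma\in(0,1]$ if $A_{ii}(k)\ge\gamma$ for all $i$ and $k$.

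A *link* is a pair $a=(i,j)$ with $i\ne j$. It carries the value of the *sender* $j$ to the *receiver* $i$. An *array* $w$ assigns a weight $w_a(k)\in[0,1]$ to each link and time. The off-diagonal entries of a chain form an array. A chain $\{A(k)\}$ is *compatible* with $w$ if, for some $\gamma>0$,
$$A_{ii}(k)\ge\gamma,\qquad \gamma w_a(k)\le A_a(k)\le w_a(k)/\gamma\qquad\text{for all }i,a,k.$$
A chain with strong feedback is compatible with its own array. If $w$ is binary and records which links are present, then the equal-neighbor chain, in which each agent averages its own value and those it receives, is compatible with $w$.

An *in-link* of $S$ has its receiver in $S$ and its sender outside $S$. An *out-link* of $S$ is the reverse of an in-link. We write $w_S^{\rm in}(k)$ and $w_S^{\rm out}(k)$ for the total weights of these links, and $w_S=w_S^{\rm in}+w_S^{\rm out}$. A set of times used as an argument denotes a sum, so that $w_a(I)=\sum_{k\in I}w_a(k)$.

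The array has *infinite flow* if $\sum_kw_S(k)=\infty$ for every nontrivial $S$. Equivalently, the *infinite flow graph* $G^\infty$ is connected, where $\{i,j\}$ is an edge of $G^\infty$ if $\sum_k(w_{ij}(k)+w_{ji}(k))=\infty$. Every ergodic chain has infinite flow [1, Theorem 1].

A random model $\{W(k)\}$ is *independent* if its matrices are independent. It is *balanced in expectation* if, for some $K\geq1$,
$$E[W_S^{\rm in}(k)]\le K\,E[W_S^{\rm out}(k)]\qquad\text{for all }S,k.$$
A common steady state $\pi>0$ in expectation gives this with $K=\max_i\pi_i/\min_i\pi_i$.

A process has a *trivial tail* if every event determined by its values after time $t$, for every $t$, has probability $0$ or $1$. Finitely many independent processes with trivial tails have a trivial joint tail. Indeed, the conditional probability of a product event given the futures factorizes, and each factor tends to a constant by reverse martingale convergence.

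A *failure process* is a random array $F$. As in [1], the *failure model* $\{U(k)\}$ of $\{W(k)\}$ has off-diagonal entries
$$U_a(k)=W_a(k)(1-F_a(k)),\tag{1}$$
and each agent adds the lost weight to its diagonal entry.

## III. A PATHWISE CONDITION FOR ERGODICITY

An *ordered tree* $T$ consists of an enumeration $v_1,\dots,v_m$ of the agents and links $a_1,\dots,a_{m-1}$, where $a_j$ has receiver $v_{j+1}$ and its sender lies in $S_j=\{v_1,\dots,v_j\}$. A *schedule from time $s$* is a sequence $\mathbf k$ of times $s\le k_1<\dots<k_{m-1}$. Put $k_0=s-1$ and $I_j=(k_{j-1},k_j]$. The *cost* of the schedule is
$$c_w(T,s,\mathbf k)=\sum_{j=1}^{m-1}\big(w_{S_j}^{\rm in}(I_j)+w_{a_j}(I_j)\big).$$
Define
$$\Gamma_M(w;T,s)=\sum_{\mathbf k:\ c_w(T,s,\mathbf k)\le M}\ \prod_{j=1}^{m-1}w_{a_j}(k_j).$$
Summing successively over $k_{m-1},\dots,k_1$ shows that $\Gamma_M\le M^{m-1}$.

**Definition 1 (Tree Flow Property).** An array $w$ has *tree flow* if $\limsup_{s\to\infty}\Gamma_M(w;T,s)>0$ for some ordered tree $T$ and some integer $M$.

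For a random array, tree flow is a tail event. The next lemma shows that $\Gamma_M$ controls contraction.

**Lemma 1.** Let $\{A(k)\}$ have strong feedback with constant $\gamma$. Then, for all $T$, $s$ and $M$,
$$\liminf_{t\to\infty}\ \min_i\Phi_{iv_1}(t,s)\ \ge\ e^{-M/\gamma}\,\Gamma_M(A;T,s).$$

*Proof:* We use the inequality
$$1-y\ge e^{-y/\gamma}\qquad\text{for }0\le y\le1-\gamma,\tag{2}$$
which follows from $-\log(1-y)\le y/(1-y)$. Fix $k$ and $j<m$, and write $\alpha=A_{a_j}(k)$ and $\beta=A^{\rm in}_{S_j}(k)$. An agent in $S_j$ places weight at most $\beta\wedge(1-\gamma)$ outside $S_j$. Also, $\alpha\le1-\gamma$. Therefore
$$
\begin{aligned}
A(k)1_{S_j}&\ge e^{-\beta/\gamma}1_{S_j}+\alpha1_{\{v_{j+1}\}}\\
&\ge e^{-\beta/\gamma}\big((1-\alpha)1_{S_j}+\alpha1_{S_{j+1}}\big)\\
&\ge e^{-(\alpha+\beta)/\gamma}\big(1_{S_j}+\alpha1_{S_{j+1}}\big).
\end{aligned}
$$
For $j=m$ we have $A(k)1_{S_m}=1_{S_m}=\mathbf 1$. Start from $1_{S_1}$ at time $s$, apply these relations repeatedly, and keep only the multiples of $\mathbf 1$. This gives
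$$\Phi(t,s)1_{S_1}\ge\Big(\sum_{\mathbf k:\ k_{m-1}<t}e^{-c_A(T,s,\mathbf k)/\gamma}\prod_jA_{a_j}(k_j)\Big)\mathbf 1 .$$
The claim follows by letting $t\to\infty$. ■

**Theorem 1.** If $w$ has tree flow, then every chain compatible with $w$ is ergodic.

*Proof:* For a compatible chain, $\Gamma_{M/\gamma}(A;T,s)\ge\gamma^{m-1}\Gamma_M(w;T,s)$. By Lemma 1, there are $c>0$ and infinitely many disjoint intervals $[s,t)$ with $\tau(\Phi(t,s))\le1-c$. Submultiplicativity gives ergodicity. ■

## IV. CROSSED MODELS AND RECIPROCITY IN PROBABILITY

We now introduce the two hypotheses of the main theorem.

**Definition 2 (Crossed Model).** A random array is *crossed* if
$$w_a(k)=f_{a,k}(\xi_k,\eta_a),$$
where the $f_{a,k}$ are measurable and the random elements $\xi_k$ (one for each time) and $\eta_a$ (one for each link) are all mutually independent.

Every independent model is crossed, with $\xi_k=W(k)$. So is every array with mutually independent links, with $\eta_a$ equal to the entire trajectory of link $a$. The failure model (1) is crossed when $W$ is independent and the processes $F_a$ are independent of each other and of $W$.

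**Definition 3 (Reciprocity in Probability).** A random array is *reciprocal in probability* if, for every nontrivial $S$ and every sequence of deterministic finite intervals $I_n$ with $\min I_n\to\infty$,
$$w_S^{\rm out}(I_n)\to0\text{ in probability}\quad\Longrightarrow\quad\{w_S^{\rm in}(I_n)\}\text{ is tight}.$$

This condition concerns laws only. A realization may contain arbitrarily long periods of one-way communication. A deterministic chain satisfies it if it is approximately reciprocal in the sense of [7], that is, if $A_S^{\rm in}(I)\le K(A_S^{\rm out}(I)+1)$ for all $S$ and all finite intervals $I$. The next lemma provides random examples.

**Lemma 2.** An array $w$ is reciprocal in probability in each of the following cases.

(a) Every link whose weights are not almost surely all zero lies on a directed cycle of links whose weight processes have the same law. This holds, in particular, if $w_{ij}(\cdot)$ and $w_{ji}(\cdot)$ have the same law for all $i\ne j$.

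(b) $w_a(k)=W_a(k)R_a(k)$, where $W$ is an independent model that is balanced in expectation and $R$ is an array independent of $W$. In addition, either all processes $R_a$ have the same law, or $E[R_a(k)]\ge p$ for some $p>0$ and all $a,k$.

*Proof:* It suffices to find a constant $C$ such that, for every $S$, every in-link $b$ of $S$ and every finite interval $I$,
$$E[1\wedge w_b(I)]\le C\sum_{a\text{ out-link of }S}E[1\wedge w_a(I)].\tag{3}$$
In case (a), a cycle through $b$ contains an out-link of $S$, so (3) holds with $C=1$.

For (b), let $X$ be a sum of independent $[0,1]$-valued variables. Convexity gives $E[e^{-X}]\le\exp(-(1-e^{-1})E[X])$. Since $1\wedge X\ge1-e^{-X}$, it follows that
$$\tfrac13(1\wedge E[X])\le E[1\wedge X]\le1\wedge E[X].$$
Apply this conditionally on $R$, and write $\bar W=E[W]$. We see that $E[1\wedge w_a(I)]$ lies between $\varphi_a/3$ and $\varphi_a$, where
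$$\varphi_a=E\Big[1\wedge\sum_{k\in I}\bar W_a(k)R_a(k)\Big].$$
Balance gives $\bar W_b(k)\le K\sum_a\bar W_a(k)$, with the sum taken over the out-links of $S$.

If the processes $R_a$ have the same law, we may use a single copy of this process in all the $\varphi_a$. Subadditivity of $x\mapsto1\wedge x$ then yields $\varphi_b\le K\sum_a\varphi_a$.

If $E[R_a(k)]\ge p$, observe that the variable defining $\varphi_a$ is at least $1\wedge\bar W_a(I)$ times a weighted average of the $R_a(k)$. Hence $\varphi_a\ge p(1\wedge\bar W_a(I))$. Since $\varphi_b\le1\wedge\bar W_b(I)$, we obtain $\varphi_b\le(K/p)\sum_a\varphi_a$. In both cases (3) follows. ■

Balance in expectation cannot replace Definition 3, even when the links are independent.

**Example 1.** Let $m=3$, and divide time into stages, with stage $n\ge1$ lasting $2^n$ steps. During stage $n$, set $W_{21}=W_{23}=2^{-n-2}$. Each of the links $(1,2)$ and $(3,2)$ has weight $1/4$ throughout the stage with probability $2^{-n}$, and weight zero otherwise. All these choices are independent, and the remaining links are absent.

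The links are independent, the tail is trivial, the expected chain is symmetric, and every realization has infinite flow. However, by the Borel–Cantelli lemma, agents 1 and 3 eventually stop listening. The model is almost surely not ergodic.

## V. SUFFICIENCY OF INFINITE FLOW

Throughout this section, $w$ is crossed and reciprocal in probability, and it has infinite flow with probability $p>0$. We write $\eta=(\eta_a)_a$.

Let $V_a(k)$ be independent uniform variables on $[0,1]$, independent of all the $\xi_k$ and $\eta_a$. We say that link $a$ *fires* at time $k$ if $V_a(k)<w_a(k)$. These variables serve only to select schedules.

**Lemma 3.** There are constants $\rho>0$, $M_1$ and $s_0$ with the following property. For every nontrivial $S$ and every $s\ge s_0$, there are a deterministic finite interval $J(S,s)$ starting at $s$ and a deterministic out-link $a(S,s)$ of $S$ such that:

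(a) $a(S,s)$ fires in $J(S,s)$ with probability at least $\rho$;

(b) the variable $\mu(S,s)=E[w_S^{\rm in}(J(S,s))\mid\eta]$ depends only on the $\eta_b$ for in-links $b$ of $S$, and
$$\Pr(\mu(S,s)>M_1)\le\frac1{2m}.$$

*Proof:* Let $\delta=\min\{p/3,1/(4m)\}$. There are $\varepsilon\in(0,\delta]$, $M_0$ and $s_0$ such that, for every nontrivial $S$ and every finite interval $I\subset[s_0,\infty)$,
$$E[1\wedge w_S^{\rm out}(I)]\le\varepsilon\quad\Longrightarrow\quad\Pr(w_S^{\rm in}(I)>M_0)\le\delta.\tag{4}$$
Otherwise, taking $\varepsilon=1/n$ and $M_0=s_0=n$, and passing to a subsequence with $S$ fixed, would contradict Definition 3.

Let $t\ge s$ be the first time with $E[1\wedge w_S^{\rm out}([s,t])]>\varepsilon$. Such a time exists. If it did not, monotone convergence and (4) would give
$$\Pr\big(w_S([s,\infty))=\infty\big)\le\varepsilon+\delta<p.$$
Set $J=J(S,s)=[s,t]$. By subadditivity, some out-link $a$ satisfies $E[1\wedge w_a(J)]\ge\varepsilon/m^2$. Given $w$, this link fires in $J$ with probability at least $1-e^{-w_a(J)}\ge\frac12(1\wedge w_a(J))$. This proves (a) with $\rho=\varepsilon/(2m^2)$.

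The first assertion of (b) follows from Definition 2. By the minimality of $t$, relation (4) applies to $[s,t-1]$. One further step adds at most $m^2$, so
$$\Pr(w_S^{\rm in}(J)>M_0+m^2)\le\delta.$$
Given $\eta$, the variable $w_S^{\rm in}(J)$ is a sum of independent terms in $[0,m^2]$. Its conditional mean is $\mu=\mu(S,s)$, and its conditional variance is at most $m^2\mu$. Let $M_1=\max\{2(M_0+m^2),8m^2\}$. On the event $\{\mu>M_1\}$, Chebyshev's inequality gives
$$\Pr(w_S^{\rm in}(J)>M_0+m^2\mid\eta)\ge1-4m^2/\mu\ge\tfrac12.$$
Thus $\Pr(\mu>M_1)\le2\delta\le1/(2m)$. ■

We now use these intervals to build a tree, one agent at a time.

**Theorem 2.** A crossed array that is reciprocal in probability, and has infinite flow with positive probability, has tree flow with positive probability.

*Proof:* Fix $s\ge s_0$. Start an exploration with $S_1=\{1\}$ and $s_1=s$. At stage $j=1,\dots,m-1$, let $J_j=J(S_j,s_j)$ and $a_j=a(S_j,s_j)$. If $a_j$ does not fire in $J_j$, abort. Otherwise, let $k_j$ be its first firing time in $J_j$, add its receiver to $S_j$ to obtain $S_{j+1}$, and set $s_{j+1}=k_j+1$.

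A completed exploration produces an ordered tree and a schedule. All of its sets, links and intervals are deterministic functions of the sequence $\mathbf k=(k_1,\dots,k_{m-1})$. For each possible $\mathbf k$, let $E_{\mathbf k}$ be the event that the exploration produces $\mathbf k$. These events are disjoint.

*Step 1: the exploration is completed with probability at least $\rho^{m-1}$.* For fixed $\mathbf k$, the event $E_{\mathbf k}$ is the intersection over $j$ of the events that $a_j$ fires at $k_j$ and at no earlier time of $I_j=[s_j,k_j]$. The $j$th event depends only on $\eta_{a_j}$ and on $\xi_k$, $V_{a_j}(k)$ for $k\in I_j$. The links are distinct and the intervals are disjoint, so these events are independent. Summing successively over $k_{m-1},\dots,k_1$ and using Lemma 3(a), we get
$$\sum_{\mathbf k}\Pr(E_{\mathbf k})\ge\rho^{m-1}.$$

*Step 2: the in-links do not belong to the tree.* For fixed $\mathbf k$, let $D_{\mathbf k}$ be the event that $\mu(S_j,s_j)>M_1$ for some $j$. By Lemma 3(b), $\Pr(D_{\mathbf k})\le1/2$.

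In the enumeration $v_1,\dots,v_m$, the receiver of any in-link of any $S_j$ precedes its sender. The receiver of any tree link follows its sender. Hence $D_{\mathbf k}$ depends only on variables $\eta_b$ for links outside the tree, and it is independent of $E_{\mathbf k}$. Consequently,
$$\sum_{\mathbf k}\Pr(E_{\mathbf k}\setminus D_{\mathbf k})\ge\tfrac12\rho^{m-1}.\tag{5}$$

*Step 3: large costs are unlikely.* Let $L>0$. The event that stage $j$ is reached with prescribed $k_1,\dots,k_{j-1}$ is determined by $\eta$ and by the variables $\xi_k$, $V_a(k)$ with $k<s_j$. Given these variables, $w_{S_j}^{\rm in}(J_j)$ has mean $\mu(S_j,s_j)$. Markov's inequality, summed over the disjoint histories, yields
$$\Pr\big(\text{stage }j\text{ is reached},\ \mu(S_j,s_j)\le M_1,\ w_{S_j}^{\rm in}(J_j)>L\big)\le M_1/L.$$

Next, condition on $w$ and on the firings before $s_j$. If $w_{a_j}(I_j)>L+1$, then $a_j$ has not fired up to and including the first time at which its weight accumulated from $s_j$ exceeds $L$. This has conditional probability at most $e^{-L}$.

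Choose an integer $L$, not depending on $s$, with $(m-1)(M_1/L+e^{-L})\le\rho^{m-1}/4$. Put $M=(m-1)(2L+1)$. By (5), the exploration is completed with cost at most $M$ with probability at least $\rho^{m-1}/4$.

*Step 4: conclusion.* Let $Z_s\in[0,1]$ be the conditional probability of this last event given $w$. Since $\Pr(E_{\mathbf k}\mid w)\le\prod_jw_{a_j}(k_j)$, we have
$$Z_s\le\sum_T\Gamma_M(w;T,s).$$
The reverse Fatou lemma gives $E[\limsup_sZ_s]\ge\rho^{m-1}/4$. As there are finitely many ordered trees, $w$ has tree flow with positive probability. ■

## VI. NECESSARY AND SUFFICIENT CONDITION FOR ERGODICITY

The preceding results combine to give the main theorem.

**Theorem 3 (Infinite Flow Theorem for Crossed Models).** Let $w$ be a crossed array that is reciprocal in probability. Let $\{W(k)\}$ be any random chain that is almost surely compatible with $w$. Then the following conditions are equivalent:

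(a) $w$ has infinite flow with positive probability;

(b) $w$ has tree flow with positive probability;

(c) $\{W(k)\}$ is ergodic with positive probability.

Suppose in addition that $w$ has a trivial tail. Then the three conditions, when they hold, hold with probability one. Moreover, $G^\infty$ is almost surely equal to a deterministic graph, and almost surely every chain compatible with $w$ has the following properties:

- The limit $\Phi(\infty,s)=\lim_t\Phi(t,s)$ exists for every $s$.
- Rows $i$ and $j$ of $\Phi(\infty,s)$ coincide for every $s$ if and only if $i$ and $j$ lie in the same component of $G^\infty$.

*Proof:* Theorem 2 gives (a)⇒(b), and Theorem 1 gives (b)⇒(c). The necessity of infinite flow gives (c)⇒(a).

Now let the tail be trivial. Infinite flow, tree flow and the presence of an edge in $G^\infty$ are tail events. Thus $G^\infty$ is almost surely deterministic, and (a) and (b) hold with probability one if they hold at all. By Theorem 1, so does (c).

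Let $C$ be a component of $G^\infty$ with at least two agents. The restriction of $w$ to $C$ is crossed, has a trivial tail, and has infinite flow almost surely. It is also reciprocal in probability. Indeed, for $S\subset C$, the restriction changes $w_S^{\rm out}(I_n)$ by at most $w_C([\min I_n,\infty))$, which tends to zero almost surely, and it can only decrease $w_S^{\rm in}(I_n)$. Hence almost surely all these restrictions have tree flow.

Fix such a realization and a compatible chain $A$. We finish with the $\ell_1$-approximation argument of [4]. Form $A'$ by moving all weights between different components to the diagonal. Then $A'$ is block diagonal, its blocks are ergodic by Theorem 1, and
$$\epsilon_r:=\sum_{k\ge r}\|A(k)-A'(k)\|\to0.$$
Telescoping gives $\|\Phi^A(t,r)-\Phi^{A'}(t,r)\|\le\epsilon_r$. For $s\le r\le t$, the matrix $\Phi^A(t,s)$ is therefore within $\epsilon_r$ of $\Phi^{A'}(t,r)\Phi^A(r,s)$. As $t\to\infty$, the latter converges to a matrix with equal rows within each component. Letting $r\to\infty$ shows that the same holds for $\Phi^A(t,s)$.

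Finally, rows of $\Phi^{A'}(t,r)$ from different components have disjoint supports. The corresponding rows of $\Phi^A(\infty,r)$ thus differ as soon as $\epsilon_r<1$. ■

The exceptional null set does not depend on the compatible chain. The weights may therefore be state dependent, or even chosen with knowledge of the future, within the bounds of compatibility.

The tail assumption cannot be dropped from the almost sure statement. For example, let $m=3$, and let each link independently be present forever or absent forever, with equal probabilities. With positive probability only the links $(2,1)$ and $(2,3)$ are present. Infinite flow then holds, while ergodicity fails.

## VII. IMPLICATIONS

We first apply Theorem 3 to independent links with arbitrary memory. We then remove independence from the failures altogether.

### A. Independent Links with Arbitrary Memory

**Corollary 1.** Let $w$ be a binary array with mutually independent links, each having a trivial tail. Suppose that it satisfies Lemma 2(a). Then the equal-neighbor chain is almost surely ergodic if and only if the links that are present infinitely often almost surely form a connected graph when directions are ignored.

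This is immediate from Lemma 2 and Theorem 3. As an example, drive each link of a strongly connected digraph by an independent copy of a Markov chain with a fixed initial state. Let the link be present whenever the chain is in a given nonempty set of states. If the chain is countable, irreducible, aperiodic and recurrent, its tail is trivial [18]. Hence consensus is reached almost surely. The chain may be null recurrent, so the outages may have infinite mean.

The next result removes independence in time from the failure process of [1, Lemma 5], for models with strong feedback.

**Corollary 2.** Let $\{W(k)\}$ be independent and balanced in expectation, with strong feedback. Let the processes $F_a$ be independent of each other and of $W$, each with a trivial tail.

(a) If every $F_a$ has the law of a process $F_*$, then $\{U(k)\}$ is almost surely ergodic if and only if
$$\sum_{k}(1-F_*(k))\,E[W_S(k)]=\infty\quad\text{a.s. for every nontrivial }S.$$

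(b) If $E[F_a(k)]\le q$ for some $q<1$ and all $a,k$, then $\{U(k)\}$ is almost surely ergodic if and only if $\sum_kE[W_S(k)]=\infty$ for every nontrivial $S$.

*Proof:* By Lemma 2(b) and Theorem 3, ergodicity is equivalent to infinite flow of $U$. Apply the three-series theorem conditionally on $F$. It shows that, almost surely, $\sum_kU_a(k)=\infty$ exactly when
$$\sum_k(1-F_a(k))E[W_a(k)]=\infty.\tag{6}$$
Event (6) has probability zero or one, determined by the law of $F_a$. Summing over the links across a cut proves (a).

For (b), suppose that $\sum_kE[W_a(k)]=\infty$. The averages of $1-F_a(k)$ over $[0,t]$, with weights $E[W_a(k)]$, lie in $[0,1]$ and have mean at least $1-q$. By the reverse Fatou lemma, their upper limit is positive with positive probability. So (6) holds almost surely. The converse is clear. ■

### B. Arbitrarily Correlated Link Failures

Tree flow also controls failures that have no independence properties. The reason is that a failure can only reduce the cost of a schedule.

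**Theorem 4.** Let $w$ have tree flow almost surely, let $F$ be any failure process, and put $u_a(k)=w_a(k)(1-F_a(k))$. Suppose that, for some constant $r$ and every ordered tree and schedule,
$$E\Big[\prod_{j=1}^{m-1}\big(1-F_{a_j}(k_j)\big)\ \Big|\ w\Big]\ge r\quad\text{a.s.}\tag{7}$$
Then $u$ has tree flow with probability at least $r$.

In particular, let $\{W(k)\}$ be independent and balanced in expectation, with strong feedback and almost surely infinite flow. If $E[F_a(k)\mid W]\le q$ for all $a,k$, then
$$\Pr(\{U(k)\}\text{ is ergodic})\ge1-(m-1)q.\tag{8}$$
If also $q<1/(m-1)$ and $\{U(k)\}$ has a trivial tail, this probability is one.

*Proof:* As measurable functions of $w$, choose $T$, $M$, $c>0$ and $s_n\to\infty$ such that $\Gamma_M(w;T,s_n)\ge c$. This involves only choices from countable sets. Let
$$Z_n=\frac1{\Gamma_M(w;T,s_n)}\sum_{\mathbf k:\ c_w(T,s_n,\mathbf k)\le M}\ \prod_ju_{a_j}(k_j).$$
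Then $0\le Z_n\le1$, and $E[Z_n\mid w]\ge r$ by (7). Since $c_u\le c_w$, we have $\Gamma_M(u;T,s_n)\ge cZ_n$. The first claim follows from
$$\Pr(\limsup_nZ_n>0)\ge E[\limsup_nZ_n]\ge r.$$

In the particular case, $W$ has tree flow almost surely, by Lemma 2(b) with $R\equiv1$, Kolmogorov's zero–one law and Theorem 3. The inequality $\prod_j(1-F_j)\ge1-\sum_jF_j$ gives (7) with $r=1-(m-1)q$. Theorem 1 then gives (8). The last claim holds because tree flow is a tail event. ■

**Remark 1.** Local dependence gives a bound on $q$ that does not involve $m$. Let $F$ be binary and independent of $w$, with failure probabilities at most $q$. Suppose that each process $F_a$ is independent of the family of all other link processes, apart from at most $\Delta\ge1$ of them. If $e(\Delta+1)q\le1$, the Lovász local lemma [19] gives (7) with $r=(\Delta/(\Delta+1))^{m-1}>0$.

The bound (8) is attained for every $q\le1/(m-1)$. Take a static path, and delete at most one edge permanently, each edge with probability $q$. The next theorem shows that the threshold remains sharp when the tail is trivial and no link is lost permanently.

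**Theorem 5.** Let $m\ge3$, and let $W(k)$ be the constant symmetric stochastic matrix with weight $1/3$ on each link of the path $1,2,\dots,m$. There is a binary failure process with a trivial tail such that:

(a) $\Pr(F_a(k)=1)\le1/(m-1)$ for all $a,k$;

(b) almost surely, every link of the path works infinitely often;

(c) almost surely, $\{U(k)\}$ is not ergodic.

*Proof:* For $c\in[m-1]$ we use two failure patterns. Under *cut $c$*, only the two links between $c$ and $c+1$ fail. Under *reset $c$*, the only working links are $(i,i-1)$ for $2\le i\le c$ and $(i,i+1)$ for $c<i<m$.

During a reset, agents $1$ and $m$ keep their values. The agents in $[c]$ converge to $x_1$, and the others converge to $x_m$. Choose $L_n$ so that $L_n$ steps of any reset achieve this with error at most $2^{-n}$, for every $x\in[0,1]^m$.

Stage $n\ge1$ consists of $N_n=(m-1)2^n$ blocks of $L_n$ steps. Let $c_0,c_1,\dots$ be uniform on $[m-1]$, and let $b_n$ be uniform on $[N_n]$. Declare stage $n$ *free* with probability $2^{-n}$. All these choices are independent. In a free stage nothing fails. Otherwise, use cut $c_{n-1}$ before block $b_n$, reset $c_n$ during block $b_n$, and cut $c_n$ after it.

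The tail is trivial by Kolmogorov's zero–one law. At any time in stage $n$, a link fails with probability at most
$$(1-2^{-n})\Big(\frac1{m-1}+\frac1{N_n}\Big)=\frac{1-4^{-n}}{m-1},$$
which proves (a). Almost surely, $b_n<N_n$ for all large $n$, and $c_n$ takes each of its $m-1\ge2$ values infinitely often. This proves (b).

Almost surely, no stage after some $n_0\ge2$ is free. At the end of stage $n_0$, assign the value $0$ to the agents in $[c_{n_0}]$ and the value $1$ to the others. A cut keeps each side within the convex hull of its own values, and the reset in stage $n$ adds an error of at most $2^{-n}$. By induction, at the end of every later stage $n$, the values on $[c_n]$ are at most $\sum_{j=n_0+1}^n2^{-j}\le1/4$, and the other values are at least $3/4$. This proves (c). ■

## VIII. CONVERGENCE RATE UNDER CORRELATED FAILURES

We measure the speed of consensus by the *upper convergence rate*
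$$\lambda(U)=\limsup_{t\to\infty}\ -\frac1t\log\tau(\Phi^U(t,0)).$$
We use an upper limit because the outages are allowed to be arbitrarily long.

**Theorem 6.** Let $\{W(k)\}$ be independent, with strong feedback constant $\gamma$ and doubly stochastic expectations. Suppose that, for some integer $B$,
$$\sum_{k=t}^{t+B-1}E[W_S(k)]\ge1\qquad\text{for all }t\text{ and all nontrivial }S.\tag{9}$$
Let $F$ be independent of $W$, with a trivial tail and $E[F_a(k)]\le q<1/(m-1)$. Then, almost surely,
$$\lambda(U)\ge\frac{\gamma\,(1-(m-1)q)}{1200\,B\,m^4}\exp\Big(-\frac{900\,m^2q}{\gamma^2}\Big).$$

*Proof:* Suppose that, for some integer $n$ and all $s$,
$$E\big[\min_i\Phi^U_{i1}(s+nB,s)\big]\ge\kappa.\tag{10}$$
Let $\kappa_j$ denote this minimum for $s=jnB$. The upper limit of the averages of the $\kappa_j$ is a tail variable. Its mean is at least $\kappa$ by the reverse Fatou lemma, so it is at least $\kappa$ almost surely. Since $\tau(\Phi^U(JnB,0))\le\exp(-\sum_{j<J}\kappa_j)$, we get
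$$\lambda(U)\ge\kappa/(nB).\tag{11}$$
It remains to establish (10).

*The voter process.* Given $W$, let each agent $i$ at each time $k$ independently pick an agent $j$ with probability $W_{ij}(k)$. The picks are independent of $F$. Put $S(s)=\{1\}$, and let $S(k+1)$ be the set of agents whose pick at time $k$ lies in $S(k)$. A *flip* occurs when an agent joins or leaves this set. Let $N(k)$ count the flips during $[s,k)$.

Now cancel each pick along a link $a$ with probability $F_a(k)$, replacing it by a pick of the agent itself. The modified picks have law $U(k)$. They define a set process $S'$ with
$$\Pr(i\in S'(t)\mid W,F)=\Phi^U_{i1}(t,s).$$
Cancelling a pick that causes no flip has no effect. Hence $S'=S$ up to time $t$ unless one of the $N(t)$ flips is cancelled. By a union bound, for every $n'$ with $qn'\le1$,
$$E\big[\min_i\Phi^U_{i1}(t,s)\big]\ge(1-qn')\Pr\big(S(t)=[m],\ N(t)\le n'\big).\tag{12}$$

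Let $\mathcal F_k$ be generated by the matrices and picks before time $k$. Given $\mathcal F_k$ and $W(k)$, the agents flip independently, with probabilities at most $1-\gamma$. Let $N^+$ and $N^-$ be the numbers that join and leave at time $k$. Their conditional means are $W^{\rm out}_{S(k)}(k)$ and $W^{\rm in}_{S(k)}(k)$. By independence and double stochasticity, both have mean $f(k)/2$ given $\mathcal F_k$, where $f(k)$ is $E[W_S(k)]$ evaluated at $S=S(k)$.

*Case 1: $290\,mq\le\gamma$.* Set
$$\theta=\max\Big\{\frac{290\,mq}\gamma,\frac{\log(2m)}m\Big\}\le1,\qquad\beta=\frac{\gamma\theta^2}{72},\qquad n=\Big\lceil\frac{144\,m}{\gamma\theta}\Big\rceil .$$
For a Bernoulli variable with mean $p$, the log moment generating function $\psi$ satisfies $\psi''(y)\ge p(1-p)e^{-|y|}$. If $p\le1-\gamma$ and $y=\pm\theta-\beta$, then $\theta/2\le|y|\le3/2$, and so
$$\psi(y)\ge py+\frac{p\gamma\theta^2}{36}=\pm p\theta+p\beta.$$
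Summing over the agents and applying Jensen's inequality to $W(k)$, we obtain
$$E\big[e^{\theta(N^+-N^-)-\beta(N^++N^-)}\mid\mathcal F_k\big]\ge e^{\beta f(k)}.$$
Let $Y(k)=N(k)+\sum_{l=s}^{k-1}f(l)$. Then $e^{\theta|S(k)|-\beta Y(k)}$ is a submartingale. Since $Y$ is nondecreasing, so is $(e^{\theta|S(k)|}-1)e^{-\beta Y(k)}$. The latter vanishes when $S(k)$ is empty.

Put $t=s+nB$. If $S(t)$ is nontrivial, then each of the $n$ windows of length $B$ either contains a flip or contributes at least $1$ to $\sum f$, by (9). Hence $Y(t)\ge n$ in this case. The same holds if $N(t)>n$. Therefore
$$\theta\le e^\theta-1\le e^{\theta m}\Big(\Pr\big(S(t)=[m],\ N(t)\le n\big)+e^{-\beta n}\Big).$$
Our choices give $e^{-\beta n}\le e^{-2\theta m}\le\frac\theta2e^{-\theta m}$. They also give $n\le145m/(\gamma\theta)$, and hence $qn\le1/2$. By (12), relation (10) holds with $\kappa=\frac\theta4e^{-\theta m}$. Then (11) yields
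$$\lambda(U)\ge\frac{\gamma\theta^2e^{-\theta m}}{580\,mB}\ge\frac{\gamma}{1160\,Bm^4}\,e^{-290m^2q/\gamma}.$$

*Case 2: $290\,mq>\gamma$.* Set $\theta=3/\gamma$ and $n=\lceil\theta m\rceil+m\le5m/\gamma$. We have $1+p(e^\theta-1)\ge e^{\theta p}$ for $p\in[0,1]$. Together with (2) and Jensen's inequality, this gives
$$E\big[1_{\{N^-=0\}}e^{\theta N^+}\mid\mathcal F_k\big]\ge e^{(\theta-1/\gamma)f(k)/2}\ge e^{f(k)}.$$
Thus the process
$$1_{\{\text{no agent leaves during }[s,k)\}}\exp\Big(\theta|S(k)|-\sum_{l=s}^{k-1}f(l)\Big)$$
is a submartingale.

Put $t=s+nB$. If no agent has left and $S(t)\ne[m]$, then fewer than $m$ windows contain a flip. In that case $\sum f\ge n-m\ge\theta m$, and the submartingale is at most $1$. It follows that
$$e^\theta\le e^{\theta m}\Pr\big(S(t)=[m],\ N(t)=m-1\big)+1.$$
By (12) with $n'=m-1$, relation (10) holds with $\kappa=(1-(m-1)q)e^{-3m/\gamma}$. In the present case $3m/\gamma\le870\,m^2q/\gamma^2$, so (11) completes the proof. ■

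The exponent $m^2q$ cannot be improved by more than a constant factor, even for pairwise gossip.

**Theorem 7.** There are absolute constants $c,C>0$ with the following property. Suppose that $Cm^{-2}\log m\le q<1/(m-1)$. Then there are a periodic deterministic chain of pairwise averaging matrices and a binary failure process that satisfy the hypotheses of Theorem 6 with $\gamma=1/2$ and $B=4m^2$, and for which
$$\lambda(U)\le e^{-cm^2q}.$$

*Proof:* A *forward sweep* visits the edges $\{1,2\},\dots,\{m-1,m\}$ in order. At each edge, it averages the two values $2m$ times in succession. A *backward sweep* does the same in the reverse order. A *round* is a forward sweep followed by a backward sweep, and the chain repeats this round. Its period is at most $4m^2$, so (9) holds.

Let $h=\lfloor m/2\rfloor$ and $n=\lceil1/q\rceil$. Divide the rounds into consecutive groups of $n$. Independently in each group, choose one *faulty* round uniformly at random. Nothing fails in the other rounds. In a faulty round, the only working links are $(i+1,i)$ with $i<h$ during the forward sweep, and $(i,i+1)$ with $i>h$ during the backward sweep. The failure probabilities are at most $1/n\le q$, and the tail is trivial.

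A faulty round applied to a vector $x$ brings every agent in $[h]$ within $\zeta d(x)$ of $x_1$, and every other agent within $\zeta d(x)$ of $x_m$, where $\zeta=m4^{-m}$.

We next show that the other rounds move information slowly. Let $0<\theta\le1/2$ and $z_i=(1+\theta)^{i-1}$. Without failures, repeated averaging of an edge equals a single averaging. The matrix $P$ of either sweep satisfies
$$Pz\le e^{2\theta^2}z+\mathbf 1.\tag{13}$$
To check this for the forward sweep, set $y_1=z_1$ and $y_{i+1}=(y_i+z_{i+1})/2$. Induction gives $y_i\le\frac{1+\theta}{1+2\theta}z_i+1$. Hence $(Pz)_i=y_{i+1}\le(1+\theta^2)z_i+1$ for $i<m$, and $(Pz)_m=y_m\le z_m+1$.

For the backward sweep, set $y_m=z_m$ and $y_{i-1}=(y_i+z_{i-1})/2$. Induction gives $y_i\le z_i/(1-\theta)$. Hence $(Pz)_i=y_{i-1}\le z_i/(1-\theta^2)$ for $i>1$, and $(Pz)_1=y_1\le2=z_1+1$. This proves (13).

At most $N=4n\le8/q$ sweeps occur before the first faulty round, or between two consecutive faulty rounds. By (13), their product $Q$ satisfies $Qz\le e^{2N\theta^2}(z+N\mathbf 1)$. Take $\theta=h/(8N)$ and $C\geq2$, so that $q\ge m^{-2}$. Using $\log(1+\theta)\ge\theta/2$ and $h\ge m/3$, we get
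$$\sum_{j>h}Q_{1j}\le(N+1)e^{2N\theta^2-\theta h/2}=(N+1)e^{-h^2/(32N)}\le\epsilon,$$
where $\epsilon=9m^2e^{-m^2q/2304}$. By reflection, $\sum_{j\le h}Q_{mj}\le\epsilon$ as well. Since $m^2q\le2m$, we have $\zeta\le\epsilon$. For a sufficiently large absolute constant $C$, we also have $\epsilon\le1/20$ and $16\epsilon\le e^{-m^2q/4608}$.

Call a run of rounds without failures, together with the following faulty round, a *cycle*. Define the gap $g(x)=\min_{i>h}x_i-\max_{i\le h}x_i$. Suppose that a cycle maps $x$ to $x'$ and that $g(x)\ge d(x)/2>0$. The preceding estimates give
$$g(x')\ge g(x)-2(\epsilon+\zeta)d(x)\ge(1-8\epsilon)g(x)\ge0.3\,d(x)$$
and
$$d(x')\le g(x')+4\zeta d(x)\le2g(x').$$
Thus the assumption on $x$ is preserved. Starting from $x=\mathbf 1-1_{[h]}$, the gap after $j$ cycles is at least $(1-8\epsilon)^j$. Each cycle takes at least one step and $d$ is nonincreasing, so $\tau(\Phi^U(t,0))\ge(1-8\epsilon)^{t+1}$. Consequently,
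$$\lambda(U)\le-\log(1-8\epsilon)\le16\epsilon\le e^{-m^2q/4608}.\qquad■$$

Fix $\gamma\le1/2$, let $B\ge4m^2$ be polynomial in $m$, and keep $(m-1)q$ bounded away from one. Theorems 6 and 7 show that the worst-case rate in this class is at least inverse polynomial in $m$ if and only if $q=O(m^{-2}\log m)$.

## IX. CONCLUSION

Under strong feedback, the Infinite Flow Theorem does not need independence in time. For crossed models with a trivial tail, reciprocity in probability makes infinite flow necessary and sufficient for ergodicity, whatever the memory of the individual links. When the failures have no independence at all, balanced independent models tolerate failure probabilities below $1/(m-1)$, and this threshold is sharp for $m\ge3$. For the doubly stochastic class of Section VIII, polynomial convergence rates are lost earlier, beyond the order $m^{-2}\log m$. We have not settled whether these results extend to the weak feedback property of [1].
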